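# Towards Optimal Filtering of Backdoor Poisons: One-Sided Adversaries and $d^{3/2}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Many backdoor defenses rely on a filter that separates poisoned representations from clean ones without trusted data. Wang, Hayase, Fanti and Oh analyzed such a filter for a mixture of two Gaussians, using $\tilde O(d^2/\alpha^3)$ samples in dimension $d$ at poison rate $\alpha$. We give a polynomial-time filter that reaches their conclusion with $\tilde O(d^{3/2}/\alpha^2)$ samples, and we remove the distributional assumption on the poison. The clean law may be any symmetric sub-Gaussian law with unknown mean and covariance. An adversary who sees the clean data may place the poisons anywhere beyond an unknown hyperplane at Mahalanobis distance $\rho$. Given $n\ge\tilde O(d+\alpha d^{3/2})$ samples, the filter misclassifies $\tilde O(ne^{-c\rho^2}+d/\rho^2+\sqrt n\,d^{3/4}/\rho^3)$ points, and the last term disappears once $\rho\ge\tilde O(d^{1/4})$. Terms of the first two forms are unavoidable for every filter. The third term and the requirement $n\gtrsim\alpha d^{3/2}$ match low-degree lower bounds up to logarithms.

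## 1 Introduction

A backdoor attacker adds a trigger to some training examples and gives them a target label. In federated learning, the server cannot inspect these examples, but it can collect a representation vector from each client and discard the suspicious ones. The shadow learning framework of Wang, Hayase, Fanti and Oh [1] uses this step to lower the poison rate until early stopping becomes effective.

The main theorem of [1] concerns representations drawn from $(1-\alpha)\mathcal N(\mu_c,\Sigma_c)+\alpha\mathcal N(\mu_p,\Sigma_p)$, where $\alpha$ is small and $\Sigma_p\preceq\xi\Sigma_c$ with $\xi<1$. Let $\rho=\|\Sigma_c^{-1/2}(\mu_p-\mu_c)\|$. The theorem states that if $\rho\ge c_m\sqrt{\log(1/\alpha)+\xi}$ and $n\ge(d^2/\alpha^3)\,\mathrm{polylog}(d/\alpha)$, then the SPECTRE filter [2] leaves a poison fraction $O_m(\alpha^m)$ with probability $9/10$.

Two obstacles stand in the way of a stronger result. **(1) An attacker need not be Gaussian.** Poisons can be correlated, spread over many scales, and tailored to the clean sample. **(2) Robust covariance estimation appears to need quadratically many samples.** At constant $\alpha$, there is strong evidence that efficient estimators need about $d^2$ samples even for constant spectral error [5, 6, 7].

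We overcome both by using one feature of a backdoor: the trigger pushes the poisons to the same side of the clean data.

**Contributions.**

- Theorem 1 bounds the errors of a new filter against an adaptive adversary. The geometry of the poison enters only through a hinge loss, which vanishes when a hyperplane separates the poisons from the clean mean.
- Theorem 2 and Corollary 3 treat i.i.d. poison. They improve the sample size in [1] from $d^2/\alpha^3$ to $d^{3/2}/\alpha^2$, under weaker assumptions. When $\rho^2\ge1/\alpha$, they need only $\tilde O(d+\alpha d^{3/2}+1/\alpha)$ samples.
- Theorem 4 gives the corresponding lower bounds. Its computationally hard instances are ordinary Gaussian mixtures, so in this sense an adaptive one-sided adversary costs only logarithmic factors.

### 1.1 Related Work

(1) *Filtering through second moments.* Spectral signatures [3] use the top principal component. SPECTRE [2] first whitens the data with the robust covariance estimator of [4]. For constant spectral error under arbitrary outliers, the best efficient bound we know is $\tilde O(\alpha^2d^{2+2\epsilon}+d^{1+\epsilon})$, due to Diakonikolas, Hopkins, Pensia and Tiegel [5]. It nearly matches a low-degree bound of Mao and Wein [7], whose outliers lie on both sides of the clean data. Our threshold $\alpha d^{3/2}$ is the geometric mean of $d$ and $\alpha^2d^2$.

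(2) *Clustering with unknown covariance.* Davis, Díaz and Wang [8] efficiently cluster two balanced Gaussians with a common covariance from $\tilde O(d^2)$ samples. For unbalanced mixtures, skewness is a classical tool; see [11]. The closest work is by Eppert, Mukherjee and Ghoshdastidar [9]. In an isotropic model with $\rho=\infty$ and $\alpha>d^{-1/2}$, they recover the cluster direction from $\tilde O(\alpha^2d^2)$ samples and prove a low-degree lower bound of order $\alpha d^{3/2}$. Dudeja and Hsu [10] give related lower bounds. In these models the data are exactly Gaussian in the remaining directions. We attain $\alpha d^{3/2}$ while the adversary controls every coordinate of the poisons.

(3) *Techniques we borrow.* Selecting a well-behaved subset by sum-of-squares programming is due to [13, 14]. The matrix in constraint (S4) below, and its analysis through random signs and decoupling, come from Ge and Ma [12]. Controlling a few extreme points through pairwise inner products is folklore [5, Fact 1.4]. Repeatedly shrinking an upper bound on the covariance appears in [15], and charging discarded inliers to outliers is standard in filtering [4]. Our low-degree calculation follows [7, 9, 10]. The new steps are a certificate for truncated skewness (Lemma B.3) and its use against arbitrary one-sided poison with an unknown center (Lemma B.4).

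## 2 Problem Statement

The server receives $h_1,\dots,h_n\in\mathbb R^d$. The indices split into an unknown clean set $G$ and poisoned set $P$, with $|P|\le\alpha n$. The clean points are i.i.d. with unknown mean $\mu_c$ and unknown covariance $\Sigma_c\succ0$. For $A\subseteq[n]$, let $\mu_A$ and $\Sigma_A$ be the mean and covariance of the uniform distribution on $(h_i)_{i\in A}$.

**Adversarial Model.** The size of $G$ is fixed in advance. The adversary sees the clean points, adds arbitrary poisons, and reorders the list. For a unit vector $v$ and a margin $\rho>0$, define

$$t_i=\langle v,\Sigma_c^{-1/2}(h_i-\mu_c)\rangle,\qquad \mathcal E(v,\rho)=\sum_{i\in P}(1-t_i/\rho)_+^3 .$$

The poison is *$\rho$-separated* if $\mathcal E(v,\rho)=0$ for some $v$, that is, if $t_i\ge\rho$ for all $i\in P$. The direction $v$ may depend on all the data.

**Metrics.** A filter retains a set $A\subseteq[n]$. Its error $\mathrm{err}(A)=|A\triangle G|$ counts surviving poisons and discarded clean points. The quantity bounded in [1] is the residual poison fraction $|A\cap P|/|A|$.

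## 3 Design

The filter rests on three observations.

**Insight 1: One-sided poison creates skewness.** A set at least as large as $G$ can drop at most one clean point for each poison it contains. A poison adds at least $\rho^3$ to the sum of cubes along $v$, and dropping a typical clean point cancels much less. So a large set with small skewness contains few poisons. We never need to find $v$.

**Insight 2: Only truncated skewness needs to be small.** Even clean data have skewness about $d^{3/2}/n$ in the direction of a single sample. This is too large when $n\approx\alpha d^{3/2}$. We handle projections above roughly $d^{1/4}$ through pairwise inner products, and certify that the remaining ones have skewness $\tilde O(d^{3/4}/\sqrt n)$.

**Insight 3: The scale can be learned gradually.** Truncation requires a scale, and $\Sigma_c$ is unknown. However, any set containing most clean points provides an upper bound on $\Sigma_c$. Filtering with this bound shrinks the excess variance along $v$ by a constant factor, so we iterate.

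### 3.1 SkewFilter: A Filtering Algorithm

Fix a failure probability $\delta\in(0,1/2)$ and a large constant $C_0$, and set

$$\ell=\log(n/\delta),\qquad D=C_0(d+\ell),\qquad \theta=C_0\sqrt{D\ell}.$$

Thus $D=\tilde O(d)$ and $\theta=\tilde O(\sqrt d)$, where $\tilde O$ hides powers of $\ell$.

For a set $A$ and an integer $k$, let $\mathcal S(A,k)$ be the following system in the variables $w\in\mathbb R^n$, $\mu,y_1,\dots,y_n\in\mathbb R^d$ and $B\in\mathbb R^{d\times d}$:

- **(S1)** $w_i^2=w_i$, $\ \sum_iw_i=k$, and $By_i=w_i(h_i-\mu)$.
- **(S2)** $BB^\top+(\mu-\mu_A)(\mu-\mu_A)^\top\preceq4\Sigma_A$.
- **(S3)** $\|y_i\|^2\le D$, $\ \pm\langle y_i,y_j\rangle\le\theta$ for $i\ne j$, $\ \sum_iy_iy_i^\top\preceq2nI$, and $\|\sum_iy_i\|^2\le nD$.
- **(S4)** $\sum_{i\ne j}\langle y_i,y_j\rangle(y_i\otimes y_j)(y_i\otimes y_j)^\top\preceq n\theta^3I$.

Here $w$ selects a subset, and the $y_i$ are its whitened points. We use the constant-degree sum-of-squares relaxation of this system, whose solutions are called pseudo-expectations (Appendix A).

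> **Algorithm 1: SkewFilter**
>
> 1. Set $A\leftarrow[n]$.
> 2. Repeat $n^2$ times: find the largest $k\le n$ for which $\mathcal S(A,k)$ has a pseudo-expectation $\tilde{\mathbb E}$, and set $A\leftarrow\{i:\tilde{\mathbb E}w_i\ge1/2\}$.
> 3. Return $A$.

The algorithm aborts if a step is undefined. It needs neither $\alpha$ nor $\rho$. It solves $O(n^3)$ semidefinite programs of polynomial size, and we follow the usual convention of treating each as solvable exactly in polynomial time.

**Filtering later rounds.** Let $R=[n]\setminus A$. A new representation $h$ is rejected if

$$\big\langle\Sigma_A^{-1}(\mu_R-\mu_A),\;h-\tfrac12(\mu_A+\mu_R)\big\rangle>0.\tag{1}$$

## 4 Analysis

A random vector $z$ has *variance proxy* $s$ if $\mathbb Ee^{\langle u,z\rangle}\le e^{s\|u\|^2/2}$ for all $u$.

**Assumption 1.** For a clean point $h$, the vector $z=\Sigma_c^{-1/2}(h-\mu_c)$ has the same law as $-z$ and has variance proxy $K^2$.

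Gaussians satisfy this with $K=1$. All constants below, including $C_0$, are positive and depend only on $K$.

**Theorem 1 (Utility guarantee against adaptive poison).** *There are constants $\alpha_0,\rho_0,C_1,C,c$ with the following property. Suppose that Assumption 1 holds, $\alpha\le\alpha_0$, and*

$$n\ge C_1(D+\alpha\theta^3).\tag{2}$$

*With probability at least $1-\delta$ over the clean points, for every choice of the poisons, every unit vector $v$ and every $\rho\ge\rho_0$, the output of Algorithm 1 satisfies*

$$\mathrm{err}(A)\le C\Big(\mathcal E(v,\rho)+ne^{-c\rho^2}+\frac D{\rho^2}+\frac{\sqrt{n\theta^3}}{\rho^3}\,\mathbf 1\{\rho^2\le C\theta\}\Big).\tag{3}$$

The proof is in Appendix B.1. For $\rho$-separated poison, the error is at most $0.01\alpha n$ in each of the following cases, with $C$ large enough:

- $\rho\ge C\sqrt{\log(1/\alpha)}$ and $n\ge\tilde O(d^{3/2}/\alpha^2)$;
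- $\rho\ge C/\sqrt\alpha$ and $n\ge\tilde O(d+\alpha d^{3/2})$.

When the poison is concentrated around its mean, rule (1) turns this accuracy into an exponentially small error.

**Assumption 2.** The points are i.i.d. Each is clean, as in Assumption 1, with probability $1-\alpha$. Otherwise it is poisoned, and $\Sigma_c^{-1/2}(h-\mu_p)$ has variance proxy $\xi\in(0,K^2]$. Put $\rho=\|\Sigma_c^{-1/2}(\mu_p-\mu_c)\|$.

**Theorem 2 (Utility guarantee for mixtures).** *There are constants $C_2,c$ with the following property. Suppose that Assumption 2 holds, $\alpha\le\alpha_0/2$, $\rho\ge C_2\sqrt{\log(1/\alpha)}$, and*

$$n\ge C_2\Big(D+\alpha\theta^3+\frac{\theta^3}{\alpha^2\rho^6}\mathbf 1\{\rho^2\le C_2\theta\}+\frac D{\alpha\rho^2}+\frac{\ell^2}\alpha\Big).\tag{4}$$

*With probability at least $1-4\delta$, rule (1) accepts a fresh poison with probability at most $e^{-c\rho^2/\xi}$ and rejects a fresh clean point with probability at most $e^{-c\rho^2}$.*

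**Corollary 3 (Improvement of [1, Theorem 1]).** *Split the sample into halves, learn rule (1) on each half, and apply it to the other. If each half meets the hypotheses of Theorem 2 with $\delta=1/200$, then with probability at least $9/10$ the residual poison fraction is at most $100\,\alpha e^{-c\rho^2/\xi}$.*

*In particular, in the model of [1], for each $m$ there is $c_m$ such that the fraction is at most $100\alpha^m$ whenever $\alpha$ is small enough, $\rho\ge c_m\sqrt{\log(1/\alpha)+\xi}$, and $n\ge(d^{3/2}/\alpha^2)\,\mathrm{polylog}(d/\alpha)$.*

We turn to lower bounds. Let $Q$ be the standard Gaussian tail function and $\mathbb P_0=\mathcal N(0,I)^{\otimes n}$. For $\beta\le1/2$ and $\Gamma>0$, define $\mathbb P_1$ as follows. Draw a uniform unit vector $v$. Then draw $n$ points from the mixture of two Gaussians that has weights $1-\beta$ and $\beta$, a common covariance, means at Mahalanobis distance $\Gamma$ along $v$, overall mean $0$ and overall covariance $I$.

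**Theorem 4 (Limits of filtering).**

*(a) Let the clean law be $\mathcal N(0,I)$, $\alpha\le1/100$ and $\rho\ge1$. Let $s\le\alpha n$ be a positive integer with $100s\le\max\{d/\rho^2,nQ(\rho)\}$. There is an adversary such that, for every filter, with probability at least $3/4$ the poison is $\rho$-separated and $\mathrm{err}(A)\ge s/2$.*

*(b) Suppose that $\omega:=11\min\{\Gamma^2,2/\beta\}\sqrt{q/d}\le1/2$. Every polynomial $f$ of degree at most $q$ satisfies*

$$\mathbb E_{\mathbb P_1}f\le\exp(n\beta^2\omega^3)\,(\mathbb E_{\mathbb P_0}f^2)^{1/2}.$$

A bounded factor in (b) at $q=\log^2n$ is standard evidence that no efficient test distinguishes the two laws with vanishing error [19]. It is not an unconditional hardness proof.

To apply it, take $\Gamma=2\rho\ge4\sqrt{\log n}$ and $\beta\le\alpha/2$ with $\beta n\to\infty$. The small component is then $\rho$-separated with high probability. A filter guaranteeing error at most $\beta n/4$ would distinguish $\mathbb P_1$ from $\mathbb P_0$ by the number of points it removes. The factor in (b) is bounded in two cases.

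- $\rho^2\le c\sqrt{d/q}$ and $\beta n\le\sqrt n\,(d/q)^{3/4}/\rho^3$. This matches the last term of (3) and its cutoff, up to logarithms.
- $\beta=\alpha/2$ and $d\le n\le c\alpha(d/q)^{3/2}$, however large $\rho$ is. This matches (2).

Finally, take $\beta=\alpha\ge d^{-O(1)}$ and $\Gamma\asymp\sqrt{\log(1/\alpha)}$. The factor is bounded up to $n=d^{3/2}/(\alpha^2\,\mathrm{polylog}\,d)$, which matches Corollary 3. These instances have $\xi=1$ and are total variation limits of instances with $\xi<1$. They therefore bear on guarantees that are uniform in $\xi<1$, as that of [1] is. We do not claim optimality for $\xi$ bounded away from $1$.

## 5 Conclusion

One-sided poison can be removed with fewer samples than efficient robust covariance estimation appears to require, even when it is chosen adaptively. Our guarantees concern a new filter and say nothing further about SPECTRE itself. The semidefinite programs are large, and we report no experiments. A fast implementation and an extension to all $\alpha<1/2$ remain open.

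# Appendix

## A Algorithm Details

Replace each scalar or matrix inequality $M\succeq0$ in $\mathcal S(A,k)$ by the equation $M=UU^\top$, with a fresh square matrix of variables $U$. A *pseudo-expectation* of degree $q_0$ is a linear functional on polynomials of degree at most $q_0$ such that

$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}f^2\ge0,\qquad\tilde{\mathbb E}(fg)=0\ \text{ for each equation }g=0,$$

whenever the degrees permit. For constant $q_0$, these conditions form a semidefinite program of polynomial size. Evaluation at a real solution is a pseudo-expectation.

We say that the system *proves* $f\le g$ if $g-f$ is a sum of squares plus a polynomial combination of the equations, with all terms of degree at most $q_0$. Then $\tilde{\mathbb E}f\le\tilde{\mathbb E}g$. Every inequality below that involves the program variables is meant in this sense. We use the following rules, where $b>0$ is a number.

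- Sums and products of nonnegative polynomials are nonnegative, $0\le w_i\le1$, and Cauchy–Schwarz holds.
- If $\pm f\le g$, then $f^2\le g^2$.
- If $f^2\le b^2$, then $\pm f\le b$, because $2b(b\mp f)=(b\mp f)^2+b^2-f^2$.
- If $f^2\le bf$, then $f\le b$, because $b(b-f)=(b-f)^2+bf-f^2$.
- If $f,g\ge0$, then $(f+g)^3\le4f^3+4g^3$, because the difference is $3(f+g)(f-g)^2$.

Our derivations nest a bounded number of multiplications, so an absolute constant $q_0$ suffices.

## B Complete Proofs of the Main Theoretical Results

The generic constants $C,c$ may change between occurrences. We fix $C_0$ first, and then take $\alpha_0$ small and $\rho_0,C_1$ large. The generic constants in Appendix B.1 do not depend on these last three choices.

### B.1 Proof of Theorem 1

We show that the clean set is always feasible (Lemmas B.1 and B.2), and that every pseudo-expectation puts little weight on the poison (Lemmas B.3 and B.4). A potential argument then completes the proof.

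Put $\tau=\sqrt{\theta^3/n}$. Since $\theta\ge1$ and $D\le\theta^2$, condition (2) gives

$$D/n\le1/C_1,\qquad\alpha\tau^2\le1/C_1,\qquad\sqrt{nD}\le n\tau,\qquad D\sqrt\theta\le n\tau.\tag{5}$$

**Lemma B.1 (Regularity of clean data).** *Let $z_i=\Sigma_c^{-1/2}(h_i-\mu_c)$. With probability at least $1-\delta$, the following hold.*

1. *The vectors $(z_i)_{i\in G}$ satisfy (S3) and (S4), and $\|\sum_Gz_iz_i^\top-|G|I\|\le n/10$.*
2. *For all nonempty $J\subseteq G$, $\ \|\sum_Jz_iz_i^\top\|\le C(d+\ell+|J|\log(en/|J|))$.*
3. *For all unit $v$ and all $s,H>0$,*

$$\sum_Gt_i^2\mathbf 1\{|t_i|>s\}\le C(d+\ell+ne^{-cs^2}),\qquad\sum_G|t_i|^3\mathbf 1\{s<|t_i|\le H\}\le C(H(d+\ell)+ne^{-cs^2}).$$

We work on this event. The rest of the argument is deterministic, so it covers all poisons, $v$ and $\rho$ at once. Call $A$ *admissible* if $|G\setminus A|\le2\alpha n$. The initial set $[n]$ is admissible.

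**Lemma B.2 (Feasibility).** *If $A$ is admissible, then $|A|\ge n/2$ and*

$$\Sigma_c+(\mu_c-\mu_A)(\mu_c-\mu_A)^\top\preceq4\Sigma_A.\tag{6}$$

*The assignment $w=\mathbf 1_G$, $\mu=\mu_c$, $B=\Sigma_c^{1/2}$, $y_i=w_iz_i$ solves $\mathcal S(A,|G|)$. The next iterate $A'$ is admissible, and $\mathrm{err}(A')\le4\sum_P\tilde{\mathbb E}w_i$.*

Fix $v$, $\rho\ge\rho_0$, an admissible $A$ and $k\ge|G|$. Define

$$\bar v=\Sigma_c^{-1/2}v,\qquad\sigma^2=4\bar v^\top\Sigma_A\bar v\ge1,\qquad H=4\sigma\sqrt\theta.$$

Split the indices into the *far* set $F=\{i:|t_i|>H\}$ and the *near* set $N=[n]\setminus F$. None of these objects depends on $k$ or on the program variables. Define the polynomials

$$x=\langle\bar v,\mu-\mu_c\rangle,\qquad r_i=w_i(t_i-x).$$

**Lemma B.3 (Certifying truncated skewness).** *The system $\mathcal S(A,k)$ proves:*

*(a) $\sum_iw_it_i^2\le12n\sigma^2$ and $\pm\sum_ir_i\le\sigma\sqrt{nD}$;*

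*(b) $\sum_Fw_it_i^2\le8D\sigma^2$;*

*(c) $\pm\sum_Nr_i^3\le9n\tau\sigma^3$.*

Let $\eta=\mathcal E(v,\rho)/n$, and let $\tau'=\tau+e^{-c\rho^2}$ for a sufficiently small $c$. Put

$$p_i=\max\{|t_i|,\rho\},\qquad a_j=\frac1n\sum_{P\cap N}w_ip_i^j\quad(j=0,1,2,3).$$

**Lemma B.4 (Little poison is retained).** *The system $\mathcal S(A,k)$ proves $a_3\le C(\tau'\sigma^3+\rho^3\eta)$.*

We now derive the theorem. If $\eta>\alpha$, Lemma B.2 bounds the error by $4\alpha n\le4\mathcal E$. So assume $\eta\le\alpha$.

*Contraction.* Let $\Phi(A)=\frac1n\sum_{A\cap P}t_i^2$. Since $|A|\ge n/2$ and $\sum_Gt_i^2\le2n$,

$$\sigma^2\le8(2+\Phi(A)).\tag{7}$$

Write $\bar a_j=\tilde{\mathbb E}a_j$. These are moments of a nonnegative measure of mass at most $\alpha$ supported on $[\rho,\infty)$. Hence $\bar a_2\le\alpha^{1/3}\bar a_3^{2/3}$ and $\bar a_2\le\bar a_3/\rho$. Use the first bound when $\tau'\sigma^3\ge\rho^3\eta$, and the second otherwise. Lemma B.4 then gives

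$$\bar a_2\le C(\alpha\tau'^2)^{1/3}\sigma^2+C\rho^2\eta.$$

By (5), both $\alpha\tau'^2\le2/C_1+2\alpha_0$ and $D/n$ are as small as we wish. The rounding rule, Lemma B.3(b) and (7) yield

$$\Phi(A')\le2\bar a_2+\frac{16D\sigma^2}n\le\frac{\sigma^2}{32}+C\rho^2\eta\le\frac{\Phi(A)+\Phi_*}4,\qquad\Phi_*:=2+4C\rho^2\eta.$$

So $\Phi$ at least halves in each iteration while it exceeds $\Phi_*$, and it stays at most $\Phi_*$ afterwards.

*Number of iterations.* Every positive value of $\Phi$ lies in $[t_i^2/n,t_i^2]$ for some $i\in P$, namely the index of its largest summand. Each such interval contains at most $1+\log_2n\le n$ terms of a halving sequence. Thus at most $|P|n<n^2$ iterates have $\Phi>\Phi_*$. By (7), the last iteration starts with

$$\sigma^2\le C(1+\rho^2\eta).$$

*The last iteration.* We split $\sum_P\tilde{\mathbb E}w_i$ into three parts.

- Poisons with $t_i<\rho/2$ number at most $8\mathcal E$.
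- Far poisons with $t_i\ge\rho/2$ contribute at most $32D\sigma^2/\rho^2$, by Lemma B.3(b).
- Near poisons with $t_i\ge\rho/2$ exist only if $\rho\le8\sigma\sqrt\theta$. They contribute at most $n\bar a_3/\rho^3\le C(n\tau'\sigma^3/\rho^3+\mathcal E)$.

If $\rho^2\eta\le1$, then $\sigma\le C$, and these bounds give (3). Otherwise $\sigma^2\le C\rho^2\eta$, and their sum is at most $C(\mathcal E+D\eta+n\tau'\eta^{3/2})$. This is at most $C\mathcal E$, because $D\le n$ and $\tau'\sqrt\eta\le\tau'\sqrt\alpha\le1$. Lemma B.2 finishes the proof. ∎

#### B.1.1 Proof of Lemma B.1

*Part 2.* For a unit vector $u$, the variance proxy gives $\mathbb E\exp(\langle u,z_i\rangle^2/(4K^2))\le\sqrt2$. Hence

$$\Pr\Big[\sum_J\langle u,z_i\rangle^2>4K^2(|J|+s)\Big]\le e^{-s}.$$

Take a union bound over a $1/4$-net of size $9^d$, over $j\le n$, and over the at most $(en/j)^j$ sets of size $j$. This proves part 2 with failure probability $\delta/5$.

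*Part 3.* Let $\psi(s)$ be the first sum, and let $j\le\psi(s)/s^2$ be its number of nonzero terms. For every $\lambda$ we have $j\log(en/j)\le j\lambda+ne^{-\lambda}$. So for $\lambda>0$, part 2 gives

$$\psi(s)\le C\big(d+\ell+\lambda\psi(s)/s^2+ne^{-\lambda}\big).$$

Taking $\lambda=s^2/(2C)$ proves the first bound. The second sum is zero if $s\ge H$, and is otherwise at most $s\psi(s)+\int_s^H\psi$. This proves the second bound. Parts 2 and 3 used only independence and the variance proxy.

*Part 1.* Part 2 with $|J|=1$ gives $\|z_i\|^2\le D$. Each of the following fails with probability at most $\delta/5$.

- The same net argument, applied to $|G|^{-1/2}\sum_Gz_i$, gives $\|\sum_Gz_i\|^2\le nD$.
- Conditioning on $z_j$ and taking a union bound gives $|\langle z_i,z_j\rangle|\le C\sqrt\ell\,\|z_j\|$ for all $i\ne j$. This is at most $\theta$.
- Covariance concentration for isotropic sub-Gaussian vectors [16, Theorem 5.39] gives $\|\sum_Gz_iz_i^\top-|G|I\|\le C(\sqrt{nD}+D)\le n/10$.

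It remains to prove (S4). By symmetry, we may replace $z_i$ by $\varepsilon_iz_i$ with independent uniform signs. Condition on vectors $z_i$ that satisfy the three sign-invariant bounds of (S3). The matrix in (S4) becomes $\sum_{i\ne j}\varepsilon_i\varepsilon_jM_{ij}$, where

$$M_{ij}=\langle z_i,z_j\rangle(z_i\otimes z_j)(z_i\otimes z_j)^\top.$$

We use two standard facts about the $L_p$ norm of the operator norm.

- Decoupling [17, Theorem 3.1.1]: the norm of this sum is at most an absolute constant times that of $\sum_{i\ne j}\varepsilon_i\varepsilon'_jM_{ij}$, where $\varepsilon'$ is an independent copy of $\varepsilon$.
- For fixed $d_1\times d_2$ matrices $M_i$ and $p\ge\max\{1,\log(d_1+d_2)\}$, the norm of $\sum_i\varepsilon_iM_i$ is at most $C\sqrt p\max\{\|\sum_ie_i\otimes M_i\|,\|\sum_ie_i^\top\otimes M_i\|\}$. This follows by integrating [18, Theorem 1.5].

Take $p=5\ell$, and apply the second fact first to $\varepsilon$ and then to $\varepsilon'$. The resulting bound is $Cp$ times the largest norm of four matrices of the form

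$$\sum_{i\ne j}\langle z_i,z_j\rangle f_{ij}g_{ij}^\top.$$

Here $f_{ij}$ and $g_{ij}$ both start as $z_i\otimes z_j$, and each of $e_i,e_j$ is tensored onto exactly one of them. By Cauchy–Schwarz, each norm is at most

$$\theta\,\Big\|\sum_{i,j}f_{ij}f_{ij}^\top\Big\|^{1/2}\Big\|\sum_{i,j}g_{ij}g_{ij}^\top\Big\|^{1/2}.$$

Each of these two sums is a tensor product of two factors. Among the four factors, two equal $\sum_iz_iz_i^\top$, of norm at most $2n$. The other two equal $\sum_ie_ie_i^\top\otimes z_iz_i^\top$, of norm at most $D$. So each of the four norms is at most $2nD\theta$.

By Markov's inequality, outside probability $e^{-p}\le\delta/5$ the matrix in (S4) has norm at most $C\ell nD\theta=Cn\theta^3/C_0^2$, with $C$ absolute. This is at most $n\theta^3$ for large $C_0$. ∎

#### B.1.2 Proof of Lemma B.2

Admissibility gives $|A\cap G|\ge(1-3\alpha)n\ge n/2$. Fix any unit $v$. Lemma B.1(2) gives $\sum_{G\setminus A}t_i^2\le n/10$. With part 1 of that lemma and Cauchy–Schwarz, we obtain

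$$\sum_{A\cap G}t_i^2\ge\frac n2,\qquad\Big|\sum_{A\cap G}t_i\Big|\le\sqrt{nD}+n\sqrt{\alpha/5}\le\frac n4.$$

Let $b=\langle\bar v,\mu_A-\mu_c\rangle$. Then

$$\bar v^\top\Sigma_A\bar v\ge\frac1n\sum_{A\cap G}(t_i-b)^2\ge\frac{1-|b|+b^2}2\ge\frac{1+b^2}4.$$

This proves (6). The stated assignment is feasible by (6) and Lemma B.1(1).

The algorithm therefore selects $k\ge|G|$, which implies

$$\sum_G(1-w_i)\le\sum_Pw_i.\tag{8}$$

Apply $\tilde{\mathbb E}$. Each of $|G\setminus A'|$ and $|A'\cap P|$ is then at most $2\sum_P\tilde{\mathbb E}w_i\le2\alpha n$. ∎

#### B.1.3 Proof of Lemma B.3

Let $u=B^\top\bar v$, so that $r_i=\langle u,y_i\rangle$ by (S1). With $b$ as above, (S2) gives $\|u\|^2+(x-b)^2\le\sigma^2$, and (6) gives $|b|\le\sigma$. Using (S3) as well, we get

$$\|u\|^2\le\sigma^2,\qquad\pm x\le2\sigma,\qquad\sum_ir_i^2\le2n\sigma^2,\qquad\Big(\sum_ir_i\Big)^2\le nD\sigma^2.$$

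Part (a) follows, since $w_it_i^2\le2r_i^2+2x^2$.

*Part (b).* For $i\in F$,

$$\mathrm{sgn}(t_i)(t_i-x)\ge|t_i|/2\ge2\sigma\sqrt\theta.$$

Put $\tilde r_i=\mathrm{sgn}(t_i)r_i$. It follows that $w_it_i^2\le4r_i^2$ and $0\le\tilde r_i\le r_i^2/(2\sigma\sqrt\theta)$. Let $Z=\sum_Fr_i^2=\langle u,\sum_Fr_iy_i\rangle$. Cauchy–Schwarz and (S3) give

$$Z^2\le\sigma^2\Big\|\sum_Fr_iy_i\Big\|^2\le\sigma^2DZ+\sigma^2\theta\Big(\sum_F\tilde r_i\Big)^2\le\sigma^2DZ+\frac{Z^2}4.$$

Hence $Z\le2D\sigma^2$, which proves (b).

*Part (c).* By Cauchy–Schwarz,

$$\Big(\sum_Nr_i^3\Big)^2\le\sigma^2\Big(\sum_Nr_i^4\|y_i\|^2+\sum_{i\ne j\in N}\langle y_i,y_j\rangle r_i^2r_j^2\Big).$$

For $i\in N$ we have $r_i^2\le(H+2\sigma)^2\le36\theta\sigma^2$. So the first sum is at most $72nD\theta\sigma^4$.

Testing (S4) against $u\otimes u$ bounds the second sum, extended to all $i\ne j$, by $n\theta^3\sigma^4$. Removing the pairs that meet $F$ adds at most $2\theta Z\sum_ir_i^2\le8nD\theta\sigma^4$.

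Since $D\le\theta^2$, the whole right side is at most $81n\theta^3\sigma^6=(9n\tau\sigma^3)^2$. ∎

#### B.1.4 Proof of Lemma B.4

If $t_i\ge\rho/2$, then $t_i\ge p_i/2$. If $t_i<\rho/2$, then $p_i\le2(\rho-t_i)$ and $t_i^3\ge-p_i^3$. In both cases,

$$t_i^3\ge p_i^3/8-9(\rho-t_i)_+^3.\tag{9}$$

If $H<\rho/2$, every near point falls in the second case, so $a_3\le8\rho^3\eta$ and we are done. Assume from now on that $\rho\le2H$. Let $M_j=\frac1n\sum_Nw_it_i^j$. We bound $M_3$ from both sides.

*Lower bound.* By (8) and Lemma B.3(b),

$$\frac1n\sum_G(1-w_i)\le a_0+\frac{8D\sigma^2}{nH^2}.\tag{10}$$

Split the near clean points at $|t_i|=\rho/4$. Use (10) below this level and Lemma B.1(3) above it. With (5), this gives

$$\frac1n\sum_{G\cap N}(1-w_i)|t_i|^3\le\frac{\rho^3a_0}{64}+C\Big(\frac{HD\sigma^2}n+e^{-c\rho^2}\Big)\le\frac{a_3}{64}+C\tau'\sigma^3.$$

Evaluating Lemma B.3(c) at the real solution of Lemma B.2 gives $|\sum_{G\cap N}t_i^3|\le9n\tau\sigma^3$. Applying (9) to the near poisons, we conclude that

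$$M_3\ge\frac{a_3}8-\frac{a_3}{64}-9\rho^3\eta-C\tau'\sigma^3.\tag{11}$$

*The center.* By (S1),

$$kx=\sum_Gt_i-\sum_ir_i+\sum_{P\cap N}w_it_i+\sum_{P\cap F}w_it_i-\sum_G(1-w_i)t_i.$$

With either sign, the first four terms are at most $\sqrt{nD}$, $\sigma\sqrt{nD}$, $na_1$ and $8D\sigma^2/H\le2D\sigma$, respectively. For the last term, split again at $\rho/4$. Then (10) and Lemma B.1(3) give

$$\sum_G(1-w_i)|t_i|\le na_1+C(D\sigma+ne^{-c\rho^2}).$$

Since $k\ge n/2$, we obtain

$$\pm x\le X:=4a_1+\kappa\sigma,\qquad\kappa:=C(\sqrt{D/n}+e^{-c\rho^2})\le C\min\{1,\tau'\}.$$

*Upper bound.* We have $t^3-(t-x)^3=x(3t^2-3tx+x^2)$. Moreover $0\le3t^2-3tx+x^2\le5t^2+3x^2$, because both differences are positive semidefinite quadratic forms. Lemma B.3(c) therefore gives

$$M_3\le9\tau\sigma^3+5XM_2+3X^3.$$

Use $M_2\le2+a_2$ in the product with $a_1$, and $M_2\le12\sigma^2$ in the product with $\kappa\sigma$. This yields

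$$M_3\le C(a_1+a_1a_2+a_1^3)+C\tau'\sigma^3.$$

Now $a_1\le a_3/\rho^2$. Applying AM–GM to the numerical coefficients of the nonnegative monomials $w_iw_j$ and $w_iw_jw_l$ gives $a_1a_2\le a_0a_3$ and $a_1^3\le a_0^2a_3$. Since $a_0\le\alpha$,

$$M_3\le C(\rho^{-2}+\alpha)a_3+C\tau'\sigma^3\le\frac{a_3}{64}+C\tau'\sigma^3.$$

Comparing this with (11) proves the lemma. ∎

### B.2 Proofs of Theorem 2 and Corollary 3

Given $A$, rule (1) is affine invariant, so we calculate in coordinates where $\mu_c=0$ and $\Sigma_c=I$. Write $h_i=\mathbf 1_{i\in P}\Delta+\zeta_i$ with $\|\Delta\|=\rho$, and let $v=\Delta/\rho$. Given the labels, the $\zeta_i$ are independent with variance proxy $K^2$.

Each of the following four events fails with probability at most $\delta$:

- $\alpha n/2\le|P|\le2\alpha n$;
- given such labels, the event of Lemma B.1, and hence Theorem 1, with rate $2\alpha$;
- part 2 of Lemma B.1 for $(\zeta_i)_{i\le n}$;
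- parts 2 and 3 of Lemma B.1, with $d=1$, for the scalars $g_i=\langle v,\zeta_i\rangle$.

*The retained set.* The last event gives $\max_i|g_i|\le C\sqrt\ell$, and hence

$$\mathcal E(v,\rho/2)\le\frac8{\rho^3}\sum_i|g_i|^3\mathbf 1\{|g_i|>\rho/2\}\le\frac C{\rho^3}(\ell^{3/2}+ne^{-c\rho^2}).$$

Insert this into (3) with margin $\rho/2$. For large $C_2$, the hypotheses give $\mathrm{err}(A)\le\alpha n/8$.

We also have $\rho^2\,\mathrm{err}(A)\le Cn$. If $\alpha\rho^2\le1$, this follows from the previous bound. Otherwise $\tau/\rho\le\tau\sqrt\alpha\le1$, and it follows term by term from (3). Consequently,

$$\Sigma_A\preceq\frac4n\Big(\sum_i\zeta_i\zeta_i^\top+|A\cap P|\,\Delta\Delta^\top\Big)\preceq C'I,$$

where $C'\ge1$ does not depend on $C_2$. By (6), $\Sigma_A\succeq I/4$ and $\|\mu_A\|^2\le4C'$.

*The removed set.* We have $|R\cap P|\ge3\alpha n/8$ and $|R\setminus P|\le\alpha n/8$. So $\mu_R=\lambda\Delta+\bar\zeta$, where $\lambda\in[3/4,1]$ and $\bar\zeta$ is the average of $\zeta_i$ over $R$. Furthermore,

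$$\|\bar\zeta\|^2\le\frac1{|R|}\Big\|\sum_R\zeta_i\zeta_i^\top\Big\|\le C\Big(\frac D{\alpha n}+\log\frac1\alpha\Big).$$

For large $C_2$, both $\|\mu_A\|$ and $\|\bar\zeta\|$ are at most $\rho/(96C')$. In particular, $\|\mu_R-\mu_A\|\ge\rho/2$.

*The hyperplane.* Let $f=\Sigma_A^{-1}(\mu_R-\mu_A)$ and $\bar f=f/\|f\|$. Then

$$\gamma:=\langle\bar f,\mu_R-\mu_A\rangle=\frac{f^\top\Sigma_Af}{\|f\|}\ge\frac{\|f\|}4\ge\frac\rho{8C'}.$$

Thus $\|\mu_A\|,\|\bar\zeta\|\le\gamma/12$. Rule (1) compares $\langle\bar f,h\rangle$ with the threshold

$$\langle\bar f,\mu_A\rangle+\gamma/2\in[5\gamma/12,\,7\gamma/12].$$

The clean mean projects to $0$, and the poison mean projects to $\langle\bar f,\Delta\rangle\ge10\gamma/12$. Each lies at least $\gamma/4$ from the threshold, on the correct side. The sub-Gaussian tail bound proves Theorem 2. ∎

For Corollary 3, both learned rules satisfy Theorem 2 with probability at least $0.96$. Each rule is independent of the half to which it is applied. Restricted to this event, the number of surviving poisons has expectation at most $\alpha ne^{-c\rho^2/\xi}$. The number of rejected points has expectation at most $(\alpha+e^{-c\rho^2})n\le n/100$.

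By Markov's inequality, outside a further probability $0.04$, these numbers are at most $50\alpha ne^{-c\rho^2/\xi}$ and $n/2$. This proves the first claim.

For the second claim, take $K=1$ and $c_m=\max\{C_2,\sqrt{m/c}\}$. The right side of (4) is $O(d^{3/2}\ell^3/\alpha^2)$, so the stated sample size suffices. ∎

### B.3 Proof of Theorem 4

*Part (a).* The adversary adds $s$ points and shuffles uniformly. Suppose that, given the data, $P$ is a uniform $s$-subset of a pool of at least $20s$ indices. A filter that removes at least $2s$ points makes at least $s$ errors. A filter that removes fewer catches at most $s/10$ poisons in expectation, so it misses at least $s/2$ with probability at least $4/5$. It remains to construct such pools.

If $100s\le d/\rho^2$, add $s$ independent $\mathcal N(0,I)$ points, so that the pool is $[n]$. Let $Y$ be the $s\times d$ matrix of these points. Its least singular value is at least $\sqrt d-\sqrt s-t$ with probability at least $1-2e^{-t^2/2}$ [16, Corollary 5.35]. It is therefore at least $\sqrt d/2$ with probability at least $0.99$. In that case some $v_0$ satisfies $Yv_0=\mathbf 1$ and $\|v_0\|\le2\sqrt{s/d}\le1/\rho$. The poison is $\rho$-separated along $v_0/\|v_0\|$.

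If $100s\le nQ(\rho)$, add $s$ independent standard Gaussian points conditioned on having first coordinate at least $\rho$. The pool consists of all points in this halfspace. By a Chernoff bound, it has at least $20s$ members with probability at least $0.99$.

*Part (b).* Let $r^2=\Gamma^2/(1+\Gamma^2\beta(1-\beta))$ and $s^2=r^2\beta(1-\beta)$, so that $r^2\le\min\{\Gamma^2,2/\beta\}$. Given $v$, a sample is standard Gaussian on $v^\perp$. Its independent coordinate along $v$ is

$$\nu=\sqrt{1-s^2}\,g+r(b-\beta),\qquad g\sim\mathcal N(0,1),\quad b\sim\mathrm{Bernoulli}(\beta).$$

Put $\hat\nu_k=\mathbb E\,\mathrm{He}_k(\nu)/\sqrt{k!}$, so that $\hat\nu_1=\hat\nu_2=0$. The identity $\mathrm{He}_k(t)=\mathbb E(t+\mathrm ig')^k$, with $g'$ standard Gaussian, gives

$$\mathbb E\,\mathrm{He}_k(\nu)=\mathbb E\big(r(b-\beta)+\mathrm isg'\big)^k.$$

For $k\ge2$, each of the two summands has $L_k$ norm at most $r\beta^{1/k}\sqrt k$. Since $k!\ge(k/e)^k$, we obtain $\hat\nu_k^2\le\beta^2(11r^2)^k$.

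Let $\Lambda$ be the supremum of $(\mathbb E_{\mathbb P_1}f)^2/\mathbb E_{\mathbb P_0}f^2$ over nonzero polynomials of degree at most $q$. It equals the squared norm of the degree-$\le q$ part of the likelihood ratio. Given $v$, the degree-$k$ Hermite component for one sample is $\hat\nu_k\mathrm{He}_k(\langle v,\cdot\rangle)/\sqrt{k!}$. The components for $v$ and $v'$ have inner product $\hat\nu_k^2\langle v,v'\rangle^k$. Therefore, for independent uniform $v,v'$,

$$\Lambda=\sum_{j\le q}\mathbb E\langle v,v'\rangle^j\cdot[z^j]\Big(1+\sum_{k\ge3}\hat\nu_k^2z^k\Big)^n.$$

All coefficients are nonnegative, and $\mathbb E\langle v,v'\rangle^j\le(q/d)^{j/2}$ for $j\le q$. It follows that

$$\Lambda\le\Big(1+\beta^2\sum_{k\ge3}\omega^k\Big)^n\le\exp(2n\beta^2\omega^3).\qquad∎$$
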